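\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,hmargin=3cm,vmargin=3.5cm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\d}{{\rm d}}
\newcommand{\mart}{{\rm Mart}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Kink}{{\rm Kink}}
\newcommand{\Bias}{{\rm Bias}}

\newtheorem{theorem}{Theorem}[section]
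\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The price of a fair coin]{The price of a fair coin in martingale Wasserstein risk functionals: convex payoffs and payoffs with kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nendel and Sgarabottolo showed that, for smooth payoffs and vanishing uncertainty, the worst case among all martingale perturbations of a reference measure is asymptotically produced by a vector field and one toss of a fair coin. We determine what this parametrization loses in two other regimes. First, for convex payoffs with growth of order at most $p\in(1,\infty)$ and a nonatomic reference measure on a separable Hilbert space of dimension $d\leq\infty$, the fair coin dominates the entire $p$-martingale Wasserstein ball once its radius is multiplied by $\max\{2^{1/p},\sqrt{2/(1+1/d)}\}$. This holds at every radius, and the factor is optimal. It is also the best constant for dominating a centered random vector, in convex order, by a symmetric one of comparable $L_p$-norm. Second, for differences of Lipschitz convex functions on $\R^d$ and a continuous, decaying reference density, we compute the risk premium to the order $r^{2p/(p+1)}$ in the radius $r$. The coefficient is given by a surface integral over the convex kinks of the payoff. Whenever this integral is positive, the fair coin asymptotically recovers an explicit fraction of the premium, which is less than one and depends only on $p$, while a coin with state-dependent bias recovers all of it.\smallskip

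\noindent\emph{Key words:} Risk measure, model uncertainty, martingale optimal transport, convex order, symmetrization, Jung's theorem, difference of convex functions\smallskip

\noindent\emph{AMS 2020 Subject Classification:} Primary 60E15; 90C31; Secondary 26B25; 52A40; 91G70
\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the amount of model risk that can be generated by a single toss of a fair coin. Consider a risk factor $Y$ with values in a separable Hilbert space $H$, a reference distribution $\mu$ for $Y$, and a payoff function $f\colon H\to\R$. If $Y$ is a vector of discounted asset prices at the last quoted maturity, then a risk-neutral model for a later date has the form $Y+X$ with $\E[X\,|\,Y]=0$. Little else may be known about $X$. This leads to the convex risk functional
\begin{equation}\label{eq.intro.I}
\cI^\mart(h)f:=\sup_{\nu}\bigg(\int_H f(z)\,\nu(\d z)-\phi_h\big(\cW_p^\mart(\mu,\nu)^2\big)\bigg)
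\end{equation}
of Nendel and Sgarabottolo \cite{NS}. Here, $\nu$ runs through the laws of all such $Y+X$, the martingale Wasserstein distance $\cW_p^\mart(\mu,\nu)$ is the smallest $L_p$-norm of an increment $X$ that produces $\nu$, and $\phi_h$ is a penalty function, scaled by a level of uncertainty $h>0$.

In \cite[Section 2.3]{NS}, the functional \eqref{eq.intro.I} is compared with a parametric version $\cI_\Theta^\mart(h)$, which only admits increments
\begin{equation}\label{eq.intro.coin}
X=S\theta(Y),
\end{equation}
where $\theta$ is a vector field and $S$ is a fair random sign, independent of $Y$. For $p>2$, twice continuously differentiable $f$, and under growth conditions, the two functionals differ by $o(h)$ as $h\downarrow0$. The reason is that a second order Taylor expansion does not see the skewness of $X$. In applications, however, $h$ is a fixed positive number, and option payoffs have kinks. We therefore ask: \emph{what is the price of insisting on a fair coin if the uncertainty is not small, or if the payoff is not smooth?}

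Later work has taken other directions. Kupper, Nendel, and Sgarabottolo \cite{KNS} represent risk measures with weak transport penalties through a pointwise transform of the payoff. Under a martingale constraint, this gives an exact parametrization, whose kernels have variable weights and a number of atoms that grows with the dimension. Fuhrmann, Kupper, and Nendel \cite{FKN} identify the small-time generator for general martingale transport penalties on smooth test functions. The sensitivity analysis of \cite{BDOW} has been extended, for differentiable criteria, to models that are themselves martingales and to higher orders, cf.\ \cite{ST,Sau}. To the best of our knowledge, the error caused by \eqref{eq.intro.coin} has not been quantified outside the setting of \cite{NS}.

Our first answer is nonasymptotic. In Theorem \ref{thm.convex}, we show that, for nonatomic $\mu$ and convex $f$ with growth of order at most $p$, the worst case over all increments with $L_p$-norm at most $r$ is bounded by the worst case over increments \eqref{eq.intro.coin} with $L_p$-norm at most $C_{p,d}\,r$, where $d=\dim H$ and
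\begin{equation}\label{eq.C}
C_{p,d}:=\max\bigg\{2^{1/p},\sqrt{\frac{2}{1+1/d}}\bigg\}\qquad(1/\infty:=0).
\end{equation}
For each such $\mu$, no smaller factor works for all $f$ and $r$. The parametric problem, which by construction gives a lower bound, thus also gives an upper bound. For $p\geq2$, the two radii differ by a factor of at most $\sqrt2$, whatever the dimension.

Behind this result is a sharp symmetrization inequality, see Theorem \ref{thm.sym}: every centered $X\in L_p$ is, in law, a conditional expectation of a symmetric random vector $Z$ with $\|Z\|_p\leq C_{p,d}\|X\|_p$. The classical choice $Z=X-X'$ with an independent copy $X'$ achieves this for $p\leq2$, cf.\ \cite{vBE} for the scalar case. For $p>2$, which is the range relevant to \cite{NS}, it only gives the larger constant $2^{1-1/p}$. The second term in \eqref{eq.C} is the constant in Jung's theorem \cite{Jung}, which compares the circumradius of a set with half its diameter. It appears because, after dualization, a fair coin tests pairs of points, whereas a general increment tests all points at once. The dual statement is a version of Jung's theorem for power means of radii. Its limiting case $p=\infty$ is the known bound for the expansion constant of Euclidean space, cf.\ \cite{Gru} for this notion and \cite{BLMRS}.

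Our second answer is asymptotic and does not require convexity. Let $f$ be a difference of Lipschitz convex functions on $\R^d$, and let $\mu$ have a continuous density with mild decay. Although the kinks of $f$ form a $\mu$-null set, they change the order of the risk premium. Moving the mass within distance $\eps$ of a convex kink by an amount $\eps$ gains $\eps^2$ at a cost of $r^p\approx\eps^{p+1}$, which suggests the order $r^{2p/(p+1)}$ in place of $r^2$. Theorem \ref{thm.kink} gives the exact coefficient of this power, both with and without the restriction \eqref{eq.intro.coin}, in terms of a surface integral over the convex kinks. If this integral is positive, then the fair coin asymptotically recovers the fraction
\begin{equation}\label{eq.kappa}
\kappa_p:=\bigg(\frac{2\,\Gamma(q+\frac12)}{\sqrt\pi\,\Gamma(q+1)}\bigg)^{\frac{p-1}{p+1}}<1,\qquad q:=\frac p{p-1},
\end{equation}
of the premium, regardless of $f$, $\mu$, and $d$. The loss disappears if the coin may have a bias that depends on $Y$. In particular, the $o(h)$ estimate of \cite{NS} does not extend to the bull spread that is treated numerically in that paper, see Section \ref{sec.bull}.

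The proof of Theorem \ref{thm.kink} starts from the usual Lagrangian reduction to a pointwise problem, cf.\ \cite{BM,KNS}. For $p=2$, the unrestricted pointwise problem is the upper compensated convex transform, whose behaviour at a fixed singular point was determined by Zhang, Crooks, and Orlando \cite{ZCO}. We need its integral over a shrinking layer around the singular set instead. The outcome is in the spirit of Poliakovsky's formula \cite{Pol}, in which a nonlocal energy detects only the jump part of a BV function. We also mention that, for $p=2$, our two pointwise problems amount to a midpoint sup-convolution and a concave envelope. These are compared in $L_1$ on compact convex domains by van Hintum, Spink, and Tiba \cite{HST}.

The remainder is structured as follows. Section \ref{sec.main} fixes the notation and states the results. Section \ref{sec.examples} presents the extremal payoffs, two counterexamples, and the bull spread. The main proofs are collected in Section \ref{sec.proofs}, and Appendix \ref{app.jung} contains the geometric ingredient.

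\section{Setup and main results}\label{sec.main}

We fix $p\in(1,\infty)$, its conjugate exponent $q$, and a real separable Hilbert space $H$ of dimension $d\in\N\cup\{\infty\}$. For an $H$-valued random variable $U$, we write $\|U\|_p:=(\E\|U\|^p)^{1/p}$, and we call $U$ \emph{symmetric} if $U$ and $-U$ have the same law. The set $\cP_p$ consists of the Borel probability measures $\nu$ on $H$ with $|\nu|_p^p:=\int\|z\|^p\,\nu(\d z)<\infty$, and $\nu f:=\int f\,\d\nu$. As in \cite{NS}, we write $f\in\Lip_p$ if, for some $L_f\geq0$,
\[
|f(x)-f(y)|\leq L_f\big(1+\max\{\|x\|,\|y\|\}\big)^{p-1}\|x-y\|\quad\text{for all }x,y\in H.
\]
A convex function belongs to $\Lip_p$ if and only if $|f|$ is bounded by a multiple of $(1+\|\cdot\|)^p$. For $f\in\Lip_p$, H\"older's inequality gives
\begin{equation}\label{eq.cont}
|\E f(U)-\E f(V)|\leq L_f\big(1+\|U\|_p+\|V\|_p\big)^{p-1}\|U-V\|_p.
\end{equation}

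Let $\mu\in\cP_p$ be the reference measure. A \emph{perturbation} is a pair $(Y,X)$ of $H$-valued random variables, defined on an arbitrary probability space, with $Y\sim\mu$, $\|X\|_p<\infty$, and $\E[X\,|\,Y]=0$. The laws of the sums $Y+X$ form the set $\cM_p(\mu)$, and $\cW_p^\mart(\mu,\nu)$ is the infimum of $\|X\|_p$ over all perturbations with $Y+X\sim\nu$. The parameter set $\Theta$ is a dense subset of $L_p(\mu;H)$ containing $0$. For $\theta\in L_p(\mu;H)$, we denote by $\mu_\theta^\mart$ the law of $Y+S\theta(Y)$, where $S$ is uniform on $\{-1,1\}$ and independent of $Y$.

For $r\geq0$ and $f\in\Lip_p$, the \emph{risk premium} and the \emph{parametric risk premium} are
\begin{align*}
\cR(r)f&:=\sup\big\{\E f(Y+X)-\mu f\,\big|\,(Y,X)\text{ is a perturbation with }\|X\|_p\leq r\big\},\\
\cR_\Theta(r)f&:=\sup\big\{\mu_\theta^\mart f-\mu f\,\big|\,\theta\in\Theta,\ \|\theta\|_{L_p(\mu;H)}\leq r\big\}.
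\end{align*}
Rescaling increments and using \eqref{eq.cont}, one sees that $\cR(r)f$ is the supremum of $\nu f-\mu f$ over all $\nu\in\cM_p(\mu)$ with $\cW_p^\mart(\mu,\nu)\leq r$, and that $\cR_\Theta(r)f=\cR_{L_p(\mu;H)}(r)f$.

Given a nondecreasing function $\phi\colon[0,\infty)\to[0,\infty]$ with $\phi(0)=0$, let $\phi_h:=h\phi(\cdot/h)$. The functional $\cI^\mart(h)$ is defined by \eqref{eq.intro.I} with $\nu\in\cM_p(\mu)$, and
\[
\cI_\Theta^\mart(h)f:=\sup_{\theta\in\Theta}\Big(\mu_\theta^\mart f-\phi_h\big(\|\theta\|_{L_p(\mu;H)}^2\big)\Big).
\]
Since $\phi$ is nondecreasing, the premiums determine both functionals:
\begin{equation}\label{eq.IR}
\begin{aligned}
\cI^\mart(h)f-\mu f&=\sup_{r\geq0}\big(\cR(r)f-\phi_h(r^2)\big),\\
\cI_\Theta^\mart(h)f-\mu f&=\sup_{r\geq0}\big(\cR_\Theta(r)f-\phi_h(r^2)\big).
\end{aligned}
\end{equation}

\subsection{Convex payoffs}

Recall the constant $C_{p,d}$ from \eqref{eq.C}. Our first main result encloses the premium between two parametric premiums.

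\begin{theorem}\label{thm.convex}
Let $\mu\in\cP_p$ be nonatomic. Then, for all convex $f\in\Lip_p$ and all $r\geq0$,
\begin{equation}\label{eq.sandwich}
\cR_\Theta(r)f\leq\cR(r)f\leq\cR_\Theta(C_{p,d}\,r)f.
\end{equation}
Conversely, for every $c\in[0,C_{p,d})$, there are a Lipschitz convex function $f$ and $r>0$ with $\cR(r)f>\cR_\Theta(cr)f$.
\end{theorem}

Inserting \eqref{eq.sandwich} into \eqref{eq.IR} gives the corresponding statement for arbitrary penalties.

\begin{corollary}\label{cor.convex}
Let $\mu\in\cP_p$ be nonatomic and $f\in\Lip_p$ be convex. Then, for all $h>0$,
\[
\cI_\Theta^\mart(h)f\leq\cI^\mart(h)f\leq\sup_{\theta\in\Theta}\Big(\mu_\theta^\mart f-\phi_h\big(C_{p,d}^{-2}\|\theta\|_{L_p(\mu;H)}^2\big)\Big).
\]
If $\phi=\infty\cdot\id_{(a,\infty)}$ for some $a\geq0$, then the right-hand side equals $\cI_\Theta^\mart(C_{p,d}^2h)f$.
\end{corollary}

Theorem \ref{thm.convex} rests on the following result, which involves neither $\mu$ nor $f$.

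\begin{theorem}\label{thm.sym}
Let $\eta\in\cP_p$ have mean zero. Then, there is a pair $(X,Z)$ of $H$-valued random variables such that $X\sim\eta$, $Z$ is symmetric,
\[
\E[Z\,|\,X]=X,\quad\text{and}\quad\|Z\|_p\leq C_{p,d}\|X\|_p.
\]
In particular, $\E g(X)\leq\E g(Z)$ for all convex $g\in\Lip_p$. No constant smaller than $C_{p,d}$ has this property for all $\eta$.
\end{theorem}

\begin{remark}\label{rem.sym}\
\begin{enumerate}[a)]
\item If $X'$ is an independent copy of $X$, then $X\mapsto X-X'$ has norm at most $2$ on $L_1$ and $L_\infty$ and at most $\sqrt2$ on $L_2$. Interpolation gives $\|X-X'\|_p\leq2^{\max\{1/p,1/q\}}\|X\|_p$, so the existence statement is classical for $p\leq2$. For $p>2$, the factor $2^{1/q}$ is attained by a random sign, whereas $C_{p,d}\leq\sqrt2<2^{1/q}$.
\item For $d=1$, one can also take the least upper bound of the laws of $X$ and $-X$ in convex order. For $d\geq2$, the convex order is not a lattice, cf.\ \cite{MS}.
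\item Both terms in \eqref{eq.C} matter for $p>2$. For example, $C_{3,d}=2^{1/3}$ for $d\leq3$, while $C_{3,d}$ is Jung's constant for $d\geq4$.
\end{enumerate}
\end{remark}

\subsection{Payoffs with kinks}

In this subsection, $H=\R^d$ with $d\in\N$, and $\mu\in\cP_p$ has a Lebesgue density $\rho$ such that
\begin{equation}\label{eq.density}
\rho\text{ is continuous}\quad\text{and}\quad\sup_{x\in\R^d}(1+\|x\|)^d\rho(x)<\infty.
\end{equation}
Nondegenerate normal and log-normal distributions are examples. We denote by ${\rm DC}$ the space of all differences of two Lipschitz convex functions on $\R^d$. It contains every continuous piecewise affine function with finitely many pieces, and therefore the payoffs of portfolios of call, put, basket, and best-of options.

\begin{definition}
The \emph{kink size} of $f\in{\rm DC}$ at $x\in\R^d$ is
\[
|f|_\Kink(x):=\sup_{\|v\|\leq1}\,\lim_{t\downarrow0}\frac{f(x+tv)+f(x-tv)-2f(x)}{2t}.
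\]
With $\cH^{d-1}$ denoting the Hausdorff measure (the counting measure if $d=1$), we set
\[
\cJ(f):=\int_{\R^d}\big(|f|_\Kink(x)\big)^{\frac{p+1}{p-1}}\rho(x)\,\cH^{d-1}(\d x).
\]
\end{definition}

The limit exists because convex functions have one-sided directional derivatives. For $d=1$, we have $|f|_\Kink(x)=\frac12\big(f'(x+)-f'(x-)\big)^+$, so that only convex kinks count.

Let $\cR_\Bias(r)f$ be defined like $\cR(r)f$, but only using perturbations for which the conditional law of $X$ given $Y$ is a.s.\ supported on at most two points. This corresponds to a coin with state-dependent bias. Finally, let
\[
\beta_p:=q\int_0^1(1-a^2)^{q-1}\,\d a=\frac{\sqrt\pi\,\Gamma(q+1)}{2\,\Gamma(q+\frac12)}.
\]
Since $1-a^2>1-a$ for $a\in(0,1)$, we have $\beta_p>1$. Our second main result is the following.

\begin{theorem}\label{thm.kink}
Assume \eqref{eq.density}, and let $f\in{\rm DC}$. Then, $\cJ(f)<\infty$,
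\[
\lim_{r\downarrow0}\frac{\cR_\Theta(r)f}{r^{2p/(p+1)}}=\frac{p+1}{2p}\bigg(\frac2q\,\cJ(f)\bigg)^{\frac{p-1}{p+1}},
\]
and
\[
\lim_{r\downarrow0}\frac{\cR(r)f}{r^{2p/(p+1)}}=\lim_{r\downarrow0}\frac{\cR_\Bias(r)f}{r^{2p/(p+1)}}=\frac{p+1}{2p}\bigg(\frac{2\beta_p}q\,\cJ(f)\bigg)^{\frac{p-1}{p+1}}.
\]
In particular, if $\cJ(f)>0$, then $\cR_\Theta(r)f/\cR(r)f\to\kappa_p$ as $r\downarrow0$, with $\kappa_p$ as in \eqref{eq.kappa}.
\end{theorem}

No regularity of the set of kinks is assumed. It may be dense, and the distributional Hessian of $f$ may have a Cantor part, which turns out not to contribute. If $\cJ(f)=0$, the theorem only says that the premiums are $o(r^{2p/(p+1)})$.

\begin{corollary}\label{cor.kink}
Assume \eqref{eq.density}, let $f\in{\rm DC}$ with $\cJ(f)>0$, and set $\gamma:=\frac p{p+1}$.
\begin{enumerate}[a)]
\item If $\phi=\infty\cdot\id_{(a,\infty)}$ with $a>0$, then $\cI^\mart(h)f-\mu f$ is asymptotic to a positive multiple of $h^\gamma$ as $h\downarrow0$, and
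\[
\lim_{h\downarrow0}\frac{\cI_\Theta^\mart(h)f-\mu f}{\cI^\mart(h)f-\mu f}=\kappa_p.
\]
\item If $\phi(v)=cv^n$ with $c>0$ and $n>1$, the same holds with $h^{\gamma(n-1)/(n-\gamma)}$ in place of $h^\gamma$ and $\kappa_p^{n/(n-\gamma)}$ in place of $\kappa_p$.
\end{enumerate}
In both cases, $\big(\cI^\mart(h)f-\cI_\Theta^\mart(h)f\big)/h\to\infty$ as $h\downarrow0$.
\end{corollary}

\section{Examples and applications}\label{sec.examples}

\subsection{Two extremal options}\label{sec.extremal}

Each term in \eqref{eq.C} is forced by a familiar payoff. Suppose that $c\geq0$ satisfies
\begin{equation}\label{eq.test}
\E g(X)\leq\sup\big\{\E g(Z)\,\big|\,Z\text{ symmetric},\ \|Z\|_p\leq c\|X\|_p\big\}
\end{equation}
for all $1$-Lipschitz convex $g\colon H\to\R$ and all centered $X$ with finitely many values. We show that $c\geq C_{p,d}$.

The first payoff is an out-of-the-money call. Let $e\in H$ be a unit vector and $g(z):=(\langle e,z\rangle-1/q)^+$. For $\delta\in(0,1)$, let $X=e$ with probability $\delta$ and $X=-\frac{\delta}{1-\delta}e$ otherwise. Then, $\E g(X)=\delta/p$ and $\|X\|_p^p=\delta+o(\delta)$ as $\delta\downarrow0$. By Young's inequality,
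\[
g(z)+g(-z)=\big(|\langle e,z\rangle|-1/q\big)^+\leq\|z\|^p/p.
\]
Hence, \eqref{eq.test} gives $\delta\leq\frac12c^p(\delta+o(\delta))$, and therefore $c\geq2^{1/p}$.

The second payoff is a best-of option. For $k\in\N$ with $k\leq d$, let $u_0,\dots,u_k$ be unit vectors forming a regular simplex centered at $0$, so that $\|u_i-u_j\|^2=2+2/k$ for $i\neq j$. Let $X$ be uniform on these vectors and $g(z):=\max_i\langle u_i,z\rangle$. Then, $\E g(X)=\|X\|_p=1$ and
\[
g(z)+g(-z)=\max_{i,j}\langle u_i-u_j,z\rangle\leq\sqrt{2+2/k}\,\|z\|.
\]
Hence, \eqref{eq.test} gives $c\geq\sqrt{2/(1+1/k)}$. It remains to take $k=d$, or $k\to\infty$ if $d=\infty$.

\subsection{The role of convexity and of atoms}

If either assumption of Theorem \ref{thm.convex} is dropped, then \eqref{eq.sandwich} can fail for every finite constant. Let $H=\R$.

First, let $\mu$ be uniform on $[-\delta,\delta]$ with $0<\delta<1/12$, and let $f(x):=\max\{-1,\min\{x,1\}\}$. Since $f$ is odd and $1$-Lipschitz, $\mu f=0$ and $\cR_\Theta(r)f\leq\delta$ for all $r\geq0$. An independent increment taking the values $1$ and $-2$ with probabilities $2/3$ and $1/3$ shows that $\cR(2)f\geq1/3-\delta>\delta$.

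Second, let $\mu=\delta_0$ and $f(x):=(x-K)^+$ with $K>0$. Then, $\cR_\Theta(r)f=0$ for $r\leq K$, whereas $\cR(r)f>0$ for all $r>0$. This obstruction is only due to a lack of randomness. If $\theta$ may also depend on an independent uniform random variable, then the proof of Theorem \ref{thm.convex} applies to every $\mu\in\cP_p$.

\subsection{Price bounds for a bull spread}\label{sec.bull}

We return to the example in \cite[Section 4.6]{NS}, where $p=3$, $\mu$ is log-normal, and
\[
f(x)=(x-K_1)^+-(x-K_2)^+\quad\text{with }0<K_1<K_2.
\]
Here, $\beta_3=3\pi/8$, $\cJ(f)=\rho(K_1)/4$, and $\cJ(-f)=\rho(K_2)/4$. By Theorem \ref{thm.kink},
\[
\cR(r)f\sim\frac23\sqrt{\frac{\pi\rho(K_1)}8}\,r^{3/2}\quad\text{and}\quad\cR_\Theta(r)f\sim\frac23\sqrt{\frac{\rho(K_1)}3}\,r^{3/2}\quad\text{as }r\downarrow0.
\]
The same formulas hold for $-f$ with $K_2$ in place of $K_1$, and $\kappa_3=\sqrt{8/(3\pi)}\approx0.921$.

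The computation in \cite{NS} uses a penalty proportional to $v^5$. For this choice, Corollary \ref{cor.kink} shows that the price interval $[-\cI^\mart(h)(-f),\cI^\mart(h)f]$ opens at the rate $h^{12/17}$, and that the parametric interval asymptotically has $(8/(3\pi))^{10/17}\approx0.908$ times its length. For a fixed mollification of $f$, the length is $O(h)$ and the parametric error is $o(h)$ by \cite{NS}. Thus, smoothing the payoff does not commute with the small-$h$ asymptotics.

\section{Proofs}\label{sec.proofs}

We start with Theorem \ref{thm.sym}, which we reduce to Proposition \ref{prop.jung} by a separation argument.

\begin{proof}[Proof of Theorem \ref{thm.sym}]
Let $C:=C_{p,d}$. Any constant for which the statement holds satisfies \eqref{eq.test} by Jensen's inequality, so optimality follows from Section \ref{sec.extremal}. We prove existence in two steps.

\emph{Step 1.} Let $\eta=\sum_{i=1}^nw_i\delta_{x_i}$ with distinct $x_i$ and $w_i>0$, and let $E$ be the span of $x_1,\dots,x_n$. Let $D\subset E^n\times\R^n\times[0,\infty)$ be the set of all points
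\[
\Big(\big(\E[Z\id_{\{I=i\}}]\big)_{i\leq n},\ \big(\P(I=i)\big)_{i\leq n},\ t\Big),
\]
where $(I,Z)$ takes values in $\{1,\dots,n\}\times E$, $Z$ is symmetric, and $t\geq\|Z\|_p^p/p$. Mixing laws shows that $D$ is convex. It is also closed. Indeed, along a convergent sequence in $D$, the $p$-th moments are bounded, so the pairs $(I,Z)$ are tight and the variables $Z$ are uniformly integrable. Symmetry passes to weak limits, and the $p$-th moment is weakly lower semicontinuous.

It suffices to show that $\xi:=\big((w_ix_i)_i,(w_i)_i,t_0\big)\in D$ for $t_0:=C^p|\eta|_p^p/p$, since we can then take $X:=x_I$. Suppose that $\xi\notin D$. Then, there are $\alpha\in\R$ and a linear functional
\[
\Phi(m,\pi,t)=\sum_{i=1}^n\big(\langle y_i,m_i\rangle-s_i\pi_i\big)-\lambda t,\qquad y_i\in E,\ s_i,\lambda\in\R,
\]
with $\Phi\leq\alpha$ on $D$ and $\Phi(\xi)>\alpha$. The probabilities sum to one, so we may add $\alpha$ to every $s_i$ and assume that $\alpha=0$. Since $t$ can be arbitrarily large, $\lambda\geq0$. Since $t\geq0$ on $D$, a small increase of $\lambda$ preserves both inequalities. After normalizing, we may thus assume that $\lambda=1$.

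For $i,j\leq n$ and $z\in E$, let $(I,Z)$ be equal to $(i,z)$ or $(j,-z)$ according to a fair coin. The inequality $\Phi\leq0$ becomes
\[
\Big\langle\frac{y_i-y_j}2,z\Big\rangle-\frac{\|z\|^p}p\leq\frac{s_i+s_j}2.
\]
Taking $i=j$ and $z=0$ shows that $s_i\geq0$, say $s_i=r_i^q/q$ with $r_i\geq0$. Taking the supremum over $z\in E$, we obtain
\[
\Big\|\frac{y_i-y_j}2\Big\|^q\leq\frac{r_i^q+r_j^q}2\quad\text{for all }i,j\leq n.
\]
By Proposition \ref{prop.jung}, there is $a\in H$ with $\|y_i-a\|\leq Cr_i$ for all $i$. Using $\sum_iw_ix_i=0$ and Young's inequality,
\[
\Phi(\xi)=\sum_{i=1}^nw_i\Big(\langle y_i-a,x_i\rangle-\frac{r_i^q}q\Big)-t_0\leq\sum_{i=1}^nw_i\Big(Cr_i\|x_i\|-\frac{r_i^q}q\Big)-t_0\leq0,
\]
which is a contradiction.

\emph{Step 2.} Let $\eta\in\cP_p$ be centered. Conditional expectations with respect to increasing finite $\sigma$-algebras that generate the Borel $\sigma$-algebra yield finitely supported centered laws $\eta_n$ with $|\eta_n|_p\leq|\eta|_p$ and $\eta_n\to\eta$ weakly. Let $(X_n,Z_n)$ be the pairs from Step 1. By means of an orthonormal basis, we regard $H$ as a Borel subset of the product space $F:=\R^d$, or $F:=\R^\N$ if $d=\infty$. Since each coordinate of $Z_n$ is bounded in $L_p$, a subsequence of $(X_n,Z_n)$ converges in law on $H\times F$ to a pair $(X,Z)$. Then, $X\sim\eta$ and $Z$ is symmetric. The norm of $H$, extended by $\infty$, is lower semicontinuous on $F$. Hence, $Z\in H$ a.s.\ and $\|Z\|_p\leq C|\eta|_p$. Finally, for every bounded continuous $\chi\colon H\to\R$, the identity $\E[(Z_n-X_n)\chi(X_n)]=0$ passes to the limit in each coordinate by uniform integrability. This shows that $\E[Z\,|\,X]=X$.
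\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.convex}]
We may assume that $\Theta=L_p(\mu;H)$. The first inequality in \eqref{eq.sandwich} is clear. For the second one, let $(Y,X)$ be a perturbation with $\|X\|_p\leq r$, and let $\delta\in(0,1)$. Choose a Borel partition $A_1,\dots,A_n$ of $H$ with $\mu(A_i)>0$ and points $y_i\in H$ such that $\bar Y:=\sum_iy_i\id_{A_i}(Y)$ satisfies $\|Y-\bar Y\|_p\leq\delta$.

The law $\eta_i$ of $X$ given $\{Y\in A_i\}$ is centered. Let $Z_i$ be the symmetric random variable that Theorem \ref{thm.sym} associates with $\eta_i$. A nonatomic probability measure can be pushed forward to any Borel probability measure on a Polish space. Hence, there is a Borel map $\theta\colon H\to H$ which, for each $i$, has the law of $Z_i$ under $\mu(\,\cdot\,|A_i)$. Then,
\[
\|\theta\|_{L_p(\mu;H)}^p=\sum_{i=1}^n\mu(A_i)\|Z_i\|_p^p\leq C_{p,d}^p\sum_{i=1}^n\mu(A_i)|\eta_i|_p^p\leq(C_{p,d}\,r)^p.
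\]
By convexity of $f$ and symmetry of $Z_i$,
\[
\E f(\bar Y+X)\leq\sum_{i=1}^n\mu(A_i)\,\E f(y_i+Z_i)=\E f\big(\bar Y+S\theta(Y)\big).
\]
By \eqref{eq.cont}, replacing $\bar Y$ by $Y$ changes each side by at most $M\delta$, where $M$ does not depend on $\delta$. Thus, $\E f(Y+X)-\mu f\leq\cR_\Theta(C_{p,d}\,r)f+2M\delta$, and \eqref{eq.sandwich} follows.

For the converse, suppose that $\cR(r)f\leq\cR_\Theta(cr)f$ for all $r>0$ and all Lipschitz convex $f$. Let $g$ and $X$ be as in \eqref{eq.test}, with $X$ independent of $Y$ and, without loss of generality, $\|X\|_p>0$. For $s>0$, let $f:=g(\cdot/s)$ and $r:=s\|X\|_p$. Since $(Y,sX)$ is a perturbation,
\[
\E g(Y/s+X)\leq\sup\big\{\E g\big(Y/s+S\theta(Y)/s\big)\,\big|\,\|\theta\|_{L_p(\mu;H)}\leq cs\|X\|_p\big\}.
\]
Deleting $Y/s$ changes each side by at most $\E\|Y\|/s$, and $S\theta(Y)/s$ is symmetric. Letting $s\to\infty$, we obtain \eqref{eq.test}, so that $c\geq C_{p,d}$.
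\end{proof}

We turn to Theorem \ref{thm.kink}, for which we need three lemmas. From now on, $H=\R^d$. Let $\cC$ be one of the following classes: all centered laws in $\cP_p$, the centered laws supported on at most two points, or the laws $\frac12(\delta_z+\delta_{-z})$ with $z\in\R^d$. We call the last class \emph{fair}, and we set $\beta_\cC:=1$ for it and $\beta_\cC:=\beta_p$ for the other two. Each class contains $\delta_0$ and is stable under linear maps. For a Lipschitz function $u$ with $u(0)=0$, let
\begin{equation}\label{eq.G}
G(u):=\sup_{\eta\in\cC}\int_{\R^d}\Big(u(z)-\frac{\|z\|^p}p\Big)\,\eta(\d z)\geq0.
\end{equation}
Adding a linear function to $u$ does not change $G(u)$. The first lemma solves the problem near a flat kink.

\begin{lemma}\label{lem.flat}
For a unit vector $e\in\R^d$ and $c,t\in\R$, let $P_c(t)$ be the value of $G$ at the function $z\mapsto c\big(|t+\langle e,z\rangle|-|t|\big)$. Then,
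\[
\int_\R P_c(t)\,\d t=\frac{\beta_\cC}{q^2}\,(c^+)^{\frac{p+1}{p-1}}.
\]
\end{lemma}

\begin{proof}
Projecting onto $\R e$ preserves the integral of this function and does not increase the $p$-th moment, so we may assume that $d=1$ and $e=1$. If $c\leq0$, then $P_c=0$ by Jensen's inequality. If $c>0$, scaling $z$ by $c^{q-1}$ gives $P_c(t)=c^qP_1(c^{1-q}t)$. Since $2q-1=\frac{p+1}{p-1}$, it remains to treat $c=1$. The function $P_1$ is even.

For the fair class, the identity $\frac12(|t+z|+|t-z|)-|t|=(|z|-|t|)^+$ gives $P_1(t)=(1/q-|t|)^+$, which has integral $1/q^2$.

For the other two classes, let $t\geq0$ and $a\in[0,1]$. Since all laws are centered,
\begin{equation}\label{eq.hedge}
P_1(t)+t\leq\sup_{z\in\R}\Big(|t+z|-az-\frac{|z|^p}p\Big)=\max\Big\{t+\frac{(1-a)^q}q,\ -t+\frac{(1+a)^q}q\Big\}.
\end{equation}
The two terms in the maximum agree if $t$ is equal to
\[
t(a):=\frac{(1+a)^q-(1-a)^q}{2q}.
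\]
In this case, the supremum is attained at both $(1-a)^{q-1}\geq0$ and $-(1+a)^{q-1}<0$. The centered law on these two points gives equality in \eqref{eq.hedge}, so that $P_1(t(a))=(1-a)^q/q$. For $t\geq t(1)$, the choice $a=1$ shows that $P_1(t)=0$. Since $t(\cdot)$ is increasing with $t(0)=0$,
\begin{align*}
\int_\R P_1(t)\,\d t&=\frac1q\int_0^1(1-a)^q\big((1+a)^{q-1}+(1-a)^{q-1}\big)\,\d a\\
&=\frac1q\int_0^1\Big((1-a^2)^{q-1}-a(1-a^2)^{q-1}+(1-a)^{2q-1}\Big)\,\d a.
\end{align*}
The functions $a(1-a^2)^{q-1}$ and $(1-a)^{2q-1}$ both have integral $1/(2q)$, which leaves $\beta_p/q^2$.
\end{proof}

The second lemma controls $G$ by a superlinear power of the local mass of the Laplacian. This is what will eliminate everything except the kinks. Fix $L>0$, let $\ell:=(2pL)^{q-1}$, and write $B_s$ for the ball of radius $s$ around $0$ and $|B_s|$ for its volume. Let $\cA$ be the set of all pairs $(u,v)$ of $L$-Lipschitz functions on $\R^d$ such that $u(0)=v(0)=0$ and both $v$ and $v-u$ are convex. We endow $\cA$ with locally uniform convergence. For convex $v$, the distributional Laplacian $\Delta v$ is a nonnegative Radon measure, and we define
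\[
W(v):=\int_{\R^d}\psi\,\d(\Delta v),\quad\text{where }\psi(z):=\tfrac12\big(4\ell^2-\|z\|^2\big)^+.
\]

\begin{lemma}\label{lem.Q}
There is a bounded continuous function $Q\colon\cA\to[0,\infty)$ such that, for all $(u,v)\in\cA$, we have $G(u)=Q(u,v)W(v)$, and $Q(u,v)=0$ if $W(v)=0$.
\end{lemma}

\begin{proof}
If $u$ is $L$-Lipschitz and $|\eta|_p>\ell$, then the integral in \eqref{eq.G} is at most $L|\eta|_p-|\eta|_p^p/p<0$. The supremum can thus be restricted to $|\eta|_p\leq\ell$. Consequently, for $L$-Lipschitz functions $u$ and $\tilde u$ vanishing at $0$,
\[
|G(u)-G(\tilde u)|\leq\sup_{B_s}|u-\tilde u|+2L\ell^ps^{1-p}\quad\text{for all }s>0,
\]
which shows that $G$ is continuous. Integration by parts gives
\begin{equation}\label{eq.W}
W(v)=\int_{B_{2\ell}}\langle z,\nabla v(z)\rangle\,\d z=2\ell\int_{\partial B_{2\ell}}v\,\d\cH^{d-1}-d\int_{B_{2\ell}}v(z)\,\d z,
\end{equation}
so that $W$ is bounded and continuous on $\cA$.

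Let $(u,v)\in\cA$, $a\in\partial v(0)$, and $\bar v:=v-\langle a,\cdot\rangle$. Then, $0\leq\bar v(z)\leq2L\|z\|$ and $W(\bar v)=W(v)$. By convexity, $\bar v(z)\leq\langle z,\nabla\bar v(z)\rangle$ a.e., so \eqref{eq.W} yields $\int_{B_{2\ell}}\bar v\,\d z\leq W(v)$. For $\|z\|=\ell$, the value $\bar v(z)$ is at most the average of $\bar v$ over $z+B_\ell\subset B_{2\ell}$, and hence at most $W(v)/|B_\ell|$. Using convexity once more,
\[
\bar v(z)\leq\frac{W(v)}{\ell|B_\ell|}\|z\|\quad\text{for }\|z\|\leq\ell.
\]
For $\|z\|\geq\ell$, we have $\bar v(z)\leq2L\|z\|\leq\|z\|^p/p$ by the choice of $\ell$. Since $v-u$ is convex, $\eta u\leq\eta v=\eta\bar v$ for all $\eta\in\cC$. Altogether,
\begin{equation}\label{eq.GW}
0\leq G(u)\leq\sup_{z\in\R^d}\Big(\bar v(z)-\frac{\|z\|^p}p\Big)\leq\frac1q\Big(\frac{W(v)}{\ell|B_\ell|}\Big)^q.
\end{equation}
Set $Q(u,v):=G(u)/W(v)$ if $W(v)>0$, and $Q(u,v):=0$ otherwise. By \eqref{eq.GW}, $G=QW$, and $Q$ is bounded by a multiple of $W^{q-1}$. Since $q>1$, it is bounded and continuous.
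\end{proof}

For $x\in\R^d$ and $\eps>0$, we write $f_{x,\eps}(z):=\big(f(x+\eps z)-f(x)\big)/\eps$.

\begin{lemma}\label{lem.blowup}
Assume \eqref{eq.density}, and let $f\in{\rm DC}$. Then, $\cJ(f)<\infty$ and
\[
\lim_{\eps\downarrow0}\frac1\eps\int_{\R^d}G(f_{x,\eps})\,\mu(\d x)=\frac{\beta_\cC}{q^2}\,\cJ(f).
\]
\end{lemma}

\begin{proof}
Write $f=g_1-g_2$ with convex functions $g_1,g_2$ that are $L/2$-Lipschitz, where $L>0$. Let $g:=g_1+g_2$ and $m:=\Delta g$. Then, $(f_{x,\eps},g_{x,\eps})\in\cA$ for all $x$ and $\eps$. As $\eps\downarrow0$, the functions $f_{y,\eps}$ and $g_{y,\eps}$ converge locally uniformly to the directional derivatives $f'(y;\cdot)$ and $g'(y;\cdot)$ at every point $y\in\R^d$, and $g'(y;\cdot)$ is the support function of $\partial g(y)$.

\emph{Step 1: the singular set.} Let $\Sigma$ be the set of all $y$ for which $\partial g(y)$ has dimension one, and let $N$ be the set where it has dimension at least two. Recall that $\partial g=\partial g_1+\partial g_2$. Outside $\Sigma\cup N$, both $g_1$ and $g_2$ are therefore differentiable, and $|f|_\Kink=0$. For $y\in\Sigma$, the sets $\partial g_1(y)$ and $\partial g_2(y)$ are parallel, possibly degenerate, segments. Hence, up to linear functions of $z$,
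\begin{equation}\label{eq.wedge}
g'(y;z)=b(y)\,|\langle e(y),z\rangle|\quad\text{and}\quad f'(y;z)=c(y)\,|\langle e(y),z\rangle|,
\end{equation}
with a unit vector $e(y)$, $b(y)>0$, and $c(y)\in\R$. Note that $|f|_\Kink(y)=c(y)^+$.

We use the following standard facts. First, $\cH^{d-1}(N)=0$, see \cite{AAC}. Second, the derivative of a ${\rm BV}_{\rm loc}$ map vanishes on $\cH^{d-1}$-null sets. On the approximate jump set, it equals $(a^+-a^-)\otimes e\,\cH^{d-1}$, where $a^\pm$ are the one-sided limits and $e$ is the normal, see \cite[Lemma 3.76 and Theorems 3.77, 3.78]{AFP}. We apply this to $\nabla g\in{\rm BV}_{\rm loc}$. Locally uniform convergence of convex functions implies convergence of their gradients in $L_{1,\rm loc}$. By \eqref{eq.wedge}, every $y\in\Sigma$ is thus an approximate jump point of $\nabla g$ with normal $e(y)$ and $a^+-a^-=2b(y)e(y)$. Taking the trace, we obtain
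\begin{equation}\label{eq.m}
m(N)=0\quad\text{and}\quad m(\d y)=2b(y)\,\cH^{d-1}(\d y)\text{ on }\Sigma.
\end{equation}

\emph{Step 2: an integral with respect to $m$.} By scaling,
\[
W(g_{x,\eps})=\eps^{1-d}\int_{\R^d}\psi\Big(\frac{y-x}\eps\Big)\,m(\d y).
\]
Lemma \ref{lem.Q}, Tonelli's theorem, and the substitution $x=y+\eps w$ give
\begin{equation}\label{eq.fubini}
\frac1\eps\int_{\R^d}G(f_{x,\eps})\,\mu(\d x)=\int_{\R^d}\int_{B_{2\ell}}Q(f_{y+\eps w,\eps},g_{y+\eps w,\eps})\,\psi(w)\,\rho(y+\eps w)\,\d w\,m(\d y).
\end{equation}
For $\eps\leq1$, the integrand is bounded by a fixed multiple of $(1+\|y\|)^{-d}$. Since $\nabla g$ is bounded, testing $\Delta g$ with a cutoff function shows that $m(B_s)\leq Ms^{d-1}$ for some $M\geq0$ and all $s>0$. Summing over dyadic annuli, we find that $(1+\|y\|)^{-d}$ is $m$-integrable. Moreover, $f_{y+\eps w,\eps}=f_{y,\eps}(w+\cdot)-f_{y,\eps}(w)$, and likewise for $g$. The argument of $Q$ therefore converges in $\cA$ to
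\[
(u_{y,w},v_{y,w}):=\big(f'(y;w+\cdot)-f'(y;w),\ g'(y;w+\cdot)-g'(y;w)\big).
\]
By dominated convergence, \eqref{eq.fubini} tends to the finite limit
\begin{equation}\label{eq.limit}
\int_{\R^d}\rho(y)\int_{\R^d}Q(u_{y,w},v_{y,w})\,\psi(w)\,\d w\,m(\d y).
\end{equation}

\emph{Step 3: evaluation of the limit.} If $y\notin\Sigma\cup N$, then $v_{y,w}$ is linear, so that $W(v_{y,w})=0$ and the inner integral vanishes. Let $y\in\Sigma$, and let $b$, $c$, $e$ be as in \eqref{eq.wedge}. For $t\in\R$, let $\Psi(t)=\Psi(-t)$ be the integral of $\psi$ over the hyperplane $\{\langle e,\cdot\rangle=t\}$ with respect to $\cH^{d-1}$. If $\langle e,w\rangle=t$, then
\[
G(u_{y,w})=P_c(t)\quad\text{and}\quad W(v_{y,w})=2b\,\Psi(t).
\]
By Lemma \ref{lem.Q}, $P_c(t)=0$ whenever $\Psi(t)=0$. Integrating over these hyperplanes first and using Lemma \ref{lem.flat},
\[
\int_{\R^d}Q(u_{y,w},v_{y,w})\,\psi(w)\,\d w=\int_{\{\Psi>0\}}\frac{P_c(t)}{2b\,\Psi(t)}\,\Psi(t)\,\d t=\frac1{2b}\,\frac{\beta_\cC}{q^2}\,(c^+)^{\frac{p+1}{p-1}}.
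\]
In view of \eqref{eq.m} and $\cH^{d-1}(N)=0$, the limit \eqref{eq.limit} equals $\beta_\cC\cJ(f)/q^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.kink}]
Again, we may assume that $\Theta=L_p(\mu;\R^d)$. According to the choice of $\cC$, let $R(r)$ stand for $\cR(r)f$, $\cR_\Bias(r)f$, or $\cR_\Theta(r)f$, and call a perturbation \emph{admissible} if it is of the type used in the respective definition. Let $A:=\beta_\cC\cJ(f)/q^2$ and $\gamma:=\frac p{p+1}$. We have to show that
\begin{equation}\label{eq.goal}
\lim_{r\downarrow0}r^{-2\gamma}R(r)=\frac{p+1}{2p}(2qA)^{\frac{p-1}{p+1}}.
\end{equation}

Let $(Y,X)$ be admissible and $\eps>0$. Then, $f(Y+X)-f(Y)=\eps f_{Y,\eps}(X/\eps)$, and the conditional law of $X/\eps$ given $Y$ belongs to $\cC$ a.s. Hence,
\begin{equation}\label{eq.lagrange}
\E f(Y+X)-\mu f-\frac{\eps^{1-p}}p\|X\|_p^p\leq\eps\int_{\R^d}G(f_{x,\eps})\,\mu(\d x)=:\Lambda(\eps).
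\end{equation}
By Lemma \ref{lem.blowup}, $\Lambda(\eps)=(A+o(1))\eps^2$. Choosing $\eps=sr^\gamma$ with $s>0$ yields
\[
\limsup_{r\downarrow0}r^{-2\gamma}R(r)\leq\inf_{s>0}\Big(As^2+\frac{s^{1-p}}p\Big)=\frac{p+1}{2p}(2qA)^{\frac{p-1}{p+1}}.
\]
Since $R\geq0$, this proves \eqref{eq.goal} if $A=0$.

Now, let $A>0$, and let $L$ and $\ell$ be as above. For fixed $\eps$, the functions $x\mapsto\eta f_{x,\eps}$, $\eta\in\cC$, are $2L/\eps$-Lipschitz, and so is $x\mapsto G(f_{x,\eps})$. On each cube of a sufficiently fine grid, choose a law $\eta\in\cC$ with $|\eta|_p\leq\ell$ that is almost optimal for $G(f_{x,\eps})$ at the center $x$ of the cube, and use it as the conditional law of $X_\eps/\eps$ when $Y$ lies in this cube. In this way, we obtain an admissible perturbation $(Y,X_\eps)$ that attains equality in \eqref{eq.lagrange} up to an error of at most $\eps^3$. Set
\[
\alpha_\eps:=\eps^{-2}\big(\E f(Y+X_\eps)-\mu f\big)\quad\text{and}\quad\zeta_\eps:=\eps^{-p-1}\|X_\eps\|_p^p,
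\]
so that $\alpha_\eps-\zeta_\eps/p\to A$ as $\eps\downarrow0$. For fixed $s>0$, we apply \eqref{eq.lagrange} to $(Y,X_\eps)$ with $s\eps$ in place of $\eps$, and get $\alpha_\eps-s^{1-p}\zeta_\eps/p\leq As^2+o(1)$. Subtracting,
\[
\frac{1-s^{1-p}}p\,\zeta_\eps\leq A(s^2-1)+o(1).
\]
Letting $\eps\downarrow0$ and then $s\downarrow1$ gives $\limsup_{\eps\downarrow0}\zeta_\eps\leq2qA$. With $s\uparrow1$, where the factor in front of $\zeta_\eps$ is negative, we obtain $\liminf_{\eps\downarrow0}\zeta_\eps\geq2qA$. Therefore,
\[
\zeta_\eps\to2qA\quad\text{and}\quad\alpha_\eps\to A+\frac{2qA}p=\frac{p+1}{2p}\,2qA.
\]
Finally, let $0<s<(2qA)^{-1/(p+1)}$ and $\eps=sr^\gamma$. For sufficiently small $r$, we have $\|X_\eps\|_p^p=\zeta_\eps s^{p+1}r^p\leq r^p$, and thus $r^{-2\gamma}R(r)\geq s^2\alpha_\eps$. Letting $r\downarrow0$ and then $s\uparrow(2qA)^{-1/(p+1)}$ proves \eqref{eq.goal}. The last assertion follows since $\kappa_p=\beta_p^{-(p-1)/(p+1)}$.
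\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.kink}]
Let $R(r)$ be either $\cR(r)f$ or $\cR_\Theta(r)f$. By Theorem \ref{thm.kink}, $R(r)\sim Kr^{2\gamma}$ with $K>0$, and the two values of $K$ have ratio $\kappa_p$. In case a), the supremum in \eqref{eq.IR} is $R(\sqrt{ah})$, and the claim follows.

In case b), we use that $R(r)\leq Lr$ for a Lipschitz constant $L$ of $f$. Only radii with $ch^{1-n}r^{2n}\leq Lr$ matter in \eqref{eq.IR}, and these tend to zero uniformly as $h\downarrow0$. For $\delta\in(0,K)$ and sufficiently small $h$, the supremum therefore lies between the two values of
\[
\sup_{v\geq0}\big(K'v^\gamma-ch^{1-n}v^n\big)=K'\Big(1-\frac\gamma n\Big)\Big(\frac{\gamma K'h^{n-1}}{nc}\Big)^{\frac\gamma{n-\gamma}}
\]
for $K'=K\pm\delta$. Letting $\delta\downarrow0$ proves b). In both cases, the exponent of $h$ and the limiting ratio are less than one, which implies the last assertion.
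\end{proof}

\appendix

\section{A Jung theorem for power means}\label{app.jung}

For equal radii, the proof below is the usual proof of Jung's theorem \cite{Jung}, cf.\ also \cite{BLMRS} for the case of arithmetic means. The additional ingredient is the scalar inequality \eqref{eq.scalar}. It is known, see, e.g., \cite{Jam}, and we include a short argument.

\begin{proposition}\label{prop.jung}
Let $y_1,\dots,y_n\in H$ and $r_1,\dots,r_n\geq0$ satisfy
\[
\|y_i-y_j\|\leq2\Big(\frac{r_i^q+r_j^q}2\Big)^{1/q}\quad\text{for all }i,j\leq n.
\]
Then, there is $a\in H$ with $\|y_i-a\|\leq C_{p,d}\,r_i$ for all $i\leq n$.
\end{proposition}

\begin{proof}
We first show that, if $q\leq2$, then
\begin{equation}\label{eq.scalar}
(r^q+s^q)^{2/q}\leq(r-s)^2+2^{2/q}rs\quad\text{for all }r,s>0.
\end{equation}
By homogeneity and symmetry, we may take $r=\exp(\tau)$ and $s=\exp(-\tau)$ with $\tau\geq0$. The right-hand side minus the left-hand side is
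\[
F(\tau):=4\sinh^2\tau+2^{2/q}-(2\cosh q\tau)^{2/q},
\]
and $F(0)=0$. With $\alpha:=2/q\in[1,2]$ and $x:=\exp(-2q\tau)\in(0,1]$,
\[
F'(\tau)=2\exp(2\tau)\big(1-x^\alpha-(1-x)(1+x)^{\alpha-1}\big).
\]
For fixed $x$, the expression $x^\alpha+(1-x)(1+x)^{\alpha-1}$ is convex in $\alpha$ and equals $1$ at $\alpha=1$ and at $\alpha=2$. Hence, $F'\geq0$, which proves \eqref{eq.scalar}.

We look for $a$ in the finite-dimensional span $E$ of $y_1,\dots,y_n$. Increasing the radii preserves the hypothesis, so, by compactness, we may assume that all $r_i$ are positive. Let $a\in E$ minimize $\max_i\|y_i-a\|/r_i$, and let $t$ be the minimal value. We have to show that $t\leq C_{p,d}$, and may assume that $t>0$.

For the indices that attain the maximum, consider the unit vectors $u_i:=(y_i-a)/(tr_i)$. Their convex hull contains $0$. Otherwise, some vector in $E$ would have a positive inner product with each of them, and moving $a$ slightly in this direction would decrease the maximum. By Carath\'eodory's theorem, after relabeling, $\sum_{i=1}^k\lambda_iu_i=0$ with $2\leq k\leq d+1$ and $\lambda_1\geq\dots\geq\lambda_k>0$. Taking the inner product with $u_1$, we find $j\in\{2,\dots,k\}$ with $-\lambda_j\langle u_1,u_j\rangle\geq\lambda_1/(k-1)$. In particular, $\langle u_1,u_j\rangle\leq-1/d$. Therefore,
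\begin{equation}\label{eq.lower}
\|y_1-y_j\|^2=t^2\|r_1u_1-r_ju_j\|^2\geq t^2V,\quad\text{where }V:=(r_1-r_j)^2+2\Big(1+\frac1d\Big)r_1r_j>0.
\end{equation}
On the other hand, the hypothesis reads $\|y_1-y_j\|^2\leq2^{2/p}(r_1^q+r_j^q)^{2/q}$. If $q\geq2$, this is at most $2^{2/p}(r_1^2+r_j^2)\leq C_{p,d}^2V$. If $q\leq2$, then, by \eqref{eq.scalar} and \eqref{eq.C}, it is at most
\[
2^{2/p}(r_1-r_j)^2+4r_1r_j\leq C_{p,d}^2V.
\]
In both cases, \eqref{eq.lower} yields $t\leq C_{p,d}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAC} G.~Alberti, L.~Ambrosio, and P.~Cannarsa. On the singularities of convex functions. \emph{Manuscripta Math.}, 76:421--435, 1992.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj, and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A}, 477:20210176, 2021.

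\bibitem{BLMRS} G.~Bell, A.~Lawson, J.~Martin, J.~Rudzinski, and C.~Smyth. Weighted persistent homology. \emph{Involve}, 12:823--837, 2019.

\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 44:565--600, 2019.

\bibitem{FKN} S.~Fuhrmann, M.~Kupper, and M.~Nendel. An optimal transport foundation for a class of dynamically consistent risk measures. arXiv:2605.21759, 2026.

\bibitem{Gru} B.~Gr\"unbaum. Some applications of expansion constants. \emph{Pacific J. Math.}, 10:193--201, 1960.

\bibitem{Jam} G.~J.~O. Jameson. Some inequalities for $(a+b)^p$ and $(a+b)^p+(a-b)^p$. \emph{Math. Gaz.}, 98:96--103, 2014.

\bibitem{Jung} H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.}, 123:241--257, 1901.

\bibitem{KNS} M.~Kupper, M.~Nendel, and A.~Sgarabottolo. Risk measures based on weak optimal transport. arXiv:2312.05973, 2023.

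\bibitem{MS} A.~M\"uller and M.~Scarsini. Stochastic order relations and lattices of probability measures. \emph{SIAM J. Optim.}, 16:1024--1043, 2006.

\bibitem{NS} M.~Nendel and A.~Sgarabottolo. A parametric approach to the estimation of convex risk functionals based on Wasserstein distance. arXiv:2210.14340, 2022.

\bibitem{Pol} A.~Poliakovsky. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles--Giga type functionals. arXiv:1703.04208, 2017.

\bibitem{Sau} N.~Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.

\bibitem{ST} N.~Sauldubois and N.~Touzi. First order martingale model risk and semi-static hedging. arXiv:2410.06906, 2024.

\bibitem{HST} P.~van Hintum, H.~Spink, and M.~Tiba. Sharp $L^1$ inequalities for sup-convolution. arXiv:2008.04606, 2020.

\bibitem{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

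\bibitem{ZCO} K.~Zhang, E.~Crooks, and A.~Orlando. Compensated convex transforms and geometric singularity extraction from semiconvex functions. arXiv:1610.01451, 2016.

\end{thebibliography}

\end{document}
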